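# Order-Optimal Latency-Reliability Tradeoffs for Estimating Systems with Diagonalizable Unstable Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unstable linear system, with a bounded disturbance on every state, is estimated over a finite-rate link with latency, i.i.d. random losses and perfect acknowledgments. Gatsis, Hassani and Pappas bounded the steady state error of one quantizer in this setting. We determine the smallest error of any causal scheme up to constant factors, in every dimension and for every moment, provided the unstable part of the system is diagonalizable over $\mathbb C$. The constants depend on the packet size and other fixed data, but not on the latency or the distance to the stability boundary. The answer is a closed-form expression in the latency and in one stability margin per unstable mode. If all $m$ margins equal $\delta$ and the latency is fixed, the optimal error moment has order $\delta^{-(m+1)/2}$. On diagonal examples of this kind, always refining the most uncertain mode costs at least order $\delta^{-m}$. For unstable Jordan blocks the lower bound still holds, and our upper bound loses a polynomial factor.

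## I. Introduction

In a wireless control loop, the channel code fixes the number $r$ of information bits, the latency $d$ and the loss probability $p_e$. Gatsis, Hassani and Pappas [1] proposed describing the link by these three numbers and choosing the code by its effect on state estimation. Their main result bounds the steady state error of a uniform quantizer for a scalar system [1, Thm. 2]. They extend it to vector systems by splitting each packet among the modes in a fixed way [1, Thm. 3]. These are upper bounds for particular schemes, which leaves the following question.

*How small can any scheme make the error, and how does this minimum grow as the link becomes slower or less reliable?*

Let $T$ be the sampling period, and let $|\lambda_1|\ge\dots\ge|\lambda_m|>1$ be the moduli of the unstable eigenvalues. For the $\eta$-th moment of the error, put

$$\rho_k=|\lambda_1\cdots\lambda_k|^{\eta T/k}\big(p_e+(1-p_e)2^{-\eta r/k}\big).$$

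Suppose that $0<p_e<1$, that every state is disturbed, that all $\rho_k<1$, and that the unstable part is diagonalizable. We prove that the optimal steady state error moment satisfies

$$J^*\asymp\max_{1\le k\le m}\ |\lambda_1\cdots\lambda_k|^{\eta d/k}\prod_{j=1}^k(1-\rho_j)^{-j/k},\tag{1}$$

where $\asymp$ means equality up to the constants specified in Section II.

Earlier work on vector systems over such links mainly concerns stability. For $\eta=2$, Minero, Franceschetti, Dey and Nair [2] showed that inequalities of the form $\rho_k<1$ are necessary, and gave sufficient conditions based on fixed rate shares. Sahai and Mitter [3] described vector stabilization through anytime rate regions. For a two-dimensional undisturbed plant and an analog lossy channel, Xu, Mo and Xie [4] attained the corresponding necessary conditions by equalizing the errors of the two modes. Our subject is the size of the error inside the stability region, where equalizing turns out to be suboptimal.

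On the performance side, Liu et al. [5] bounded the cost of a zooming quantizer for a scalar plant in terms of latency, rate and reliability. Khina, Kostina, Khisti and Hassibi [6] found the optimal distortion under packet drops in the limit of many independent, identical scalar Gauss–Markov processes. Their formula has a simple pole at the stability boundary. Kostina and Hassibi [7] bounded the control cost of vector plants in terms of the average information rate. To our knowledge, no earlier result gives the order of the optimal error when modes of different speeds share a lossy finite-rate link.

We borrow three tools. Box quantizers in rotating coordinates are due to Tatikonda and Mitter [8]. Entropy recursions for groups of modes come from [2], [9]. Splitting a random walk at its maximum is classical fluctuation theory [10], [11].

Our contributions are:

- a bit allocation rule that attains (1) by keeping slow modes more uncertain than fast ones (Section II);
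- a matching lower bound for all causal schemes, which combines the entropy recursions of nested groups of modes (Section III);
- the resulting latency-reliability tradeoff, and a proof that refining the widest interval can lose an unbounded factor (Section IV).

## II. Problem Setup

The system is

$$x_{t+1}=Ax_t+w_t,\qquad x_t\in\mathbb R^n,\qquad |w_t(i)|\le W(i)/2,$$

where every $W(i)>0$ and $x_0$ lies in a known bounded set. List the eigenvalues with multiplicity so that $|\lambda_1|\ge\dots\ge|\lambda_n|$. Let $m\ge1$ be the number with modulus greater than one, and let $\nu$ be the largest size of their complex Jordan blocks. Thus $\nu=1$ means that the unstable part is diagonalizable. The superscript $T$ always denotes a power.

**Assumption 1.** At time $\ell T$ the sensor sends $r$ bits. The estimator obtains the first $R_\ell$ of them $d\ge1$ steps later. The $R_\ell$ are independent of the system and are i.i.d. copies of a nonconstant variable $R\in\{0,\dots,r\}$.

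**Assumption 2.** The sensor learns $R_\ell$ before forming the next packet.

The link of [1] has $d\le T$, with $R=0$ with probability $p_e$ and $R=r$ otherwise. We also allow $d>T$, as when an acknowledged lossy hop is followed by slow but reliable transport.

A *scheme* is any causal encoder and estimator, possibly sharing an independent random seed. For $\eta>0$ its cost is

$$J=\limsup_{\ell\to\infty}\ \sup_{x_0,w}\ \mathbb E\|x_{\ell T+d}-\hat x_{\ell T+d}\|^\eta ,$$

and $J^*$ is the infimum over all schemes. The moment used in [1] is $\eta=1$. Define $\theta_k=\mathbb E\,2^{-\eta R/k}$ and, for $k\le m$,

$$\rho_k=|\lambda_1\cdots\lambda_k|^{\eta T/k}\,\theta_k .$$

When all $\rho_k<1$, define also

$$\Psi_k=|\lambda_1\cdots\lambda_k|^{\eta d/k}\prod_{j=1}^k(1-\rho_j)^{-j/k},\qquad \Psi=\max_{k\le m}\Psi_k,\qquad \delta=\min_{k\le m}(1-\rho_k).$$

In that case $|\lambda_1|^T<2^r$. Moreover $((1-\rho_{k+1})\Psi_{k+1})^{k+1}=\Psi_k^k|\lambda_{k+1}|^{\eta d}\le\Psi_k^{k+1}$, so

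$$\Psi_{k+1}\le\Psi_k/(1-\rho_{k+1}).\tag{2}$$

**Constants.** Fix $v>0$, $\lambda_0>1$ and $\kappa\ge1$. We consider links with $\operatorname{Var}R\ge v$, and matrices with $|\lambda_1|\ge\lambda_0$ that have a real Jordan basis of condition number at most $\kappa$. The symbols $c,C$ denote positive constants, varying from line to line, that depend only on $n,T,r,\eta,W,v,\lambda_0,\kappa$. In particular they do not depend on $d$ or on the margins $1-\rho_k$.

Set

$$q=\min\{1/\eta,\,1/(2n)\},\qquad \varepsilon=q/(4n),\qquad \sigma=(1+\varepsilon/(2n^2))^{-1}.$$

Since $(1+\varepsilon)^n\le1+q/2$ and $\sigma\ge1-q/2$,

$$(1+\varepsilon)^n\le2,\qquad (1-q)(1+\varepsilon)^n\le\sigma,\qquad \tfrac12\le\sigma<1.\tag{3}$$

**Lemma 1 (Properties of the Link).** *Let $g(0)=0$, $g(k)=-k\ln\theta_k$ and $\mu_k=\mathbb E[R\,2^{-\eta R/k}]/\theta_k$. For $1\le k\le n$:*

*(a) $g(k)-g(k-1)\ge c$ and $2g(k)-g(k-1)-g(k+1)\ge c$.*

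*(b) $\mu_k+c\le\mu_{k+1}<\mathbb ER$.*

*(c) $\mathbb E\,2^{-\sigma\eta R/k}\le(1-c)\theta_k^\sigma$.*

*(d) Given positive $a_1,a_2,\dots$, put $u_0=0$ and $u_j=\eta\ln(a_1\cdots a_j)-g(j)$. If $a_k=a_{k+1}$, then $2u_k\le u_{k-1}+u_{k+1}-c$.*

*Proof.* The function $\psi(s)=-\ln\mathbb E\,2^{-\eta sR}$ satisfies $\psi(0)=0$ and $\psi''<0$. Hence $g(k)=k\psi(1/k)$ is strictly increasing and strictly concave for real $k>0$, with $g(0+)\ge0$. Also $\mu_k=\psi'(1/k)/(\eta\ln2)$ increases strictly to $\mathbb ER$. These facts and the strict Jensen inequality give (a)–(c) for each law of $R$. The laws on $\{0,\dots,r\}$ with variance at least $v$ form a compact set, so $c$ can be chosen uniformly. Part (d) follows from (a). ∎

Taking $a_i=|\lambda_i|^T$ in (d) gives $u_j=j\ln\rho_j$. Therefore, if all $\rho_j<1$ and $k<m$,

$$|\lambda_k|=|\lambda_{k+1}|\quad\Longrightarrow\quad1-\rho_k\ge c.\tag{4}$$

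### A. Quantization scheme

Assume that all $\rho_k<1$.

**Parameters.** By Lemma 1(a), fix a constant $\alpha\in(1,\lambda_0^T)$ with $2\eta\ln\alpha\le g(k)-g(k-1)$ for all $k\le n$. For a small constant $c_0>0$ and $i,k\le n$, put

$$a_i=(1+c_0\delta)\max\{|\lambda_i|^T,\alpha\},\qquad L_i=\max\{|\lambda_i|^T,\alpha\}^{\eta d/T},$$

$$\bar\rho_k=(a_1\cdots a_k)^{\eta/k}\theta_k,\qquad \bar\Psi_k=\prod_{j=1}^kL_j^{1/k}(1-\bar\rho_j)^{-j/k}.$$

We can choose $c_0$ so that

$$\bar\rho_k<1\quad\text{and}\quad\bar\Psi_k\le C\Psi\qquad(1\le k\le n).\tag{5}$$

Indeed, let $m'\in[1,m]$ count the indices with $|\lambda_i|^T>\alpha$. With $c_0=0$ we have $\bar\rho_k=\rho_k$ for $k\le m'$, and $k\ln\bar\rho_k\le-\eta\ln\alpha$ for $k>m'$. All margins $1-\bar\rho_k$ are then at least $c\delta$, so a small constant $c_0$ reduces each by at most one half. This proves (5) for $k\le m'$. For $k>m'$ the margins remain at least $c$, and the argument for (2) gives $\bar\Psi_k\le C\bar\Psi_{k-1}$.

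**Bit allocation.** For $i<n$ define

$$b_i=\Big(\frac{L_i}{(1-\bar\rho_i)L_{i+1}}\Big)^{1/\eta}\ge1,\qquad f_i(y)=y\,\min\{b_i,\max(y,1)^\varepsilon\}.$$

Both ends keep normalized widths $\Delta_i(\ell)\ge1$, all equal at $\ell=0$. Starting from $D=\Delta(\ell)$, the $r$ bits are assigned one at a time by the following rule.

> Give the next bit to the smallest $i<n$ with $D_{i+1}\le f_i(D_i)$, or to $i=n$ if there is none. Then halve $D_i$.

Let $\Delta^+(\ell)$ be the value of $D$ after the first $R_\ell$ bits, and set

$$\Delta_i(\ell+1)=a_i\Delta_i^+(\ell)+1.\tag{6}$$

When the uncertainty is large, the rule lets coordinate $i+1$ be $b_i$ times wider than coordinate $i$. This protects the faster mode against future losses. The factor $y^\varepsilon$ introduces the imbalance gradually, so that bits are not wasted on a fast mode whose width is dominated by the disturbance.

At every stage,

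$$D_{i+1}\le f_i(2D_i)\qquad(i<n).\tag{7}$$

This holds initially. It survives a halving, because $D_i$ is halved only when $D_{i+1}\le f_i(D_i)$. It survives (6), because $f_i(y)/y\ge1$ is nondecreasing and $a_i\ge a_{i+1}\ge1$, so that

$$a_{i+1}D_{i+1}+1\le a_if_i(2D_i)+1\le f_i(2a_iD_i+2).$$

**Coordinates.** Consider a Jordan chain with eigenvalue $\lambda$ and coordinates $y_t(j)$. Let $\zeta=\lambda/|\lambda|$, with $\zeta=1$ if $\lambda=0$. The substitution $y_t(j)=\zeta^t(\xi\zeta)^{j-1}z_t(j)$ turns its block into $|\lambda|I+\xi S$, where $S$ is the upper shift matrix. For a conjugate pair, real and imaginary parts give two real copies of this block.

Take $\xi=\xi_0\delta$ if $|\lambda|>1$ and $\xi=\xi_0$ otherwise, with a constant $\xi_0\in(0,1]$ chosen below. Ordering the blocks by decreasing modulus, we obtain real coordinates $z_t=\Phi_tx_t$ with

$$z_{t+1}=Bz_t+\Phi_{t+1}w_t,\qquad\|\Phi_t\|\le C\delta^{1-\nu},\qquad\|\Phi_t^{-1}\|\le C.$$

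If $i$ and $i+1$ lie in one block, then $a_i=a_{i+1}$ and $L_i=L_{i+1}$. Lemma 1(d) and (5) give $b_i\le C$, so (7) gives $\Delta^+_{i+1}\le C\Delta_i^+$. Hence $(B^T\Delta^+)_i\le(|\lambda_i|^T+C_1\xi)\Delta_i^+$, with $C_1$ independent of $\xi_0$. Choosing $C_1\xi_0\le\min\{c_0,\alpha-1\}$ yields

$$(B^T\Delta^+)_i\le a_i\Delta_i^+.\tag{8}$$

**Encoding and estimation.** Let $\omega=C\delta^{1-\nu}$ bound the effect of $T$ consecutive disturbances on each coordinate of $z$. Both ends keep a box containing $z_{\ell T}$ with half-widths $\omega\Delta_i(\ell)$. The common initial width is taken large enough to cover the initial set. A bit assigned to coordinate $i$ tells which half of the current interval contains that coordinate.

The received bits leave a box with center $\hat z$ and half-widths $\omega\Delta_i^+(\ell)$. The estimator outputs

$$\hat x_{\ell T+d}=\Phi_{\ell T+d}^{-1}B^d\hat z.$$

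The next box is centered at $B^T\hat z$. Since $B$ has nonnegative entries, (6) and (8) show that it contains $z_{(\ell+1)T}$.

### B. Steady state estimation performance

**Theorem 1 (Achievable Estimation Performance).** *Let Assumptions 1 and 2 hold, and let $\rho_k<1$ for all $k\le m$. The scheme above satisfies*

$$J\le C\,(d+1/\delta)^{\eta(\nu-1)}\,\Psi .$$

*Proof.* Define

$$G_k=(\Delta_1\cdots\Delta_k)^{\eta/k},\qquad G=\max_kG_k,\qquad\beta_k=\prod_{i<k}b_i^{\eta i/k}\ge1 .$$

We will use the identities

$$\frac{\Delta_k^\eta}{G_k}=\prod_{i<k}\Big(\frac{\Delta_{i+1}}{\Delta_i}\Big)^{\eta i/k},\qquad\frac{G_{k+1}}{G_k}=\prod_{i\le k}\Big(\frac{\Delta_{i+1}}{\Delta_i}\Big)^{\frac{\eta i}{k(k+1)}}.\tag{9}$$

By (7), $\Delta_{i+1}\le2b_i\Delta_i$ and $\Delta_{i+1}\le(2\Delta_i)^{1+\varepsilon}$. Consequently

$$\Delta_k^\eta\le C\beta_kG_k,\qquad\Delta_j\le C\Delta_i^{(1+\varepsilon)^n}\ \ (j\ge i),\qquad\max_j\Delta_j^\eta\le CG^{(1+\varepsilon)^n}.\tag{10}$$

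*Step 1: Packets that serve slower modes.* Suppose the packet assigns a bit to some coordinate beyond $k$. We claim that

$$G_k\le C\beta_{k+1}^{-1/k}G_{k+1}+CG^\sigma.\tag{11}$$

When that bit is assigned, $D_{i+1}>f_i(D_i)$ for every $i\le k$. Since $2^{-r}\Delta_j\le D_j\le\Delta_j$ for all $j$,

$$\Delta_{i+1}/\Delta_i\ge4^{-r}\min\{b_i,\Delta_i^\varepsilon\}\ge4^{-r}\qquad(i\le k).\tag{12}$$

If every minimum equals $b_i$, then (9) gives $G_{k+1}\ge c\beta_{k+1}^{1/k}G_k$, which implies (11).

Otherwise the minimum equals $\Delta_i^\varepsilon$ for some $i\le k$, and (9) gives $G_{k+1}\ge cG_k\Delta_i^{\eta\varepsilon/n^2}$. By (12), $\Delta_j\le C\Delta_i$ for $j\le i$. By (10) and (3), $\Delta_j\le C\Delta_i^2$ for $j>i$. Thus $G_k\le C\Delta_i^{2\eta}$, and so $G_{k+1}\ge cG_k^{1/\sigma}$. This again implies (11).

*Step 2: A drift inequality.* Let $s\in\{\sigma,1\}$. Since $a_i\Delta_i^+\ge2^{-r}\Delta_i$, (6) gives

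$$G_k(\ell+1)^s\le\prod_{i\le k}\big(a_i\Delta_i^+(\ell)\big)^{s\eta/k}\Big(1+\frac C{\min_{i\le k}\Delta_i(\ell)}\Big).\tag{13}$$

The product over $i$ is always at most $CG_k(\ell)^s$. If all bits of the packet go to the first $k$ coordinates, it equals $(a_1\cdots a_k)^{s\eta/k}2^{-s\eta R_\ell/k}G_k(\ell)^s$. Otherwise (11) applies.

For the disturbance term, recall that $\eta q\le1$ and $q\le s/k$. For $i\le k$, (10) and (3) give

$$\frac{G_k^s}{\Delta_i}\le\frac{G_k^s}{\Delta_i^{\eta q}}\le\max_j\Delta_j^{\eta(s-q)}\le\max_j\Delta_j^{\eta s(1-q)}\le CG^{s\sigma}.$$

The widths $\Delta(\ell)$ and the assignment of bits are independent of $R_\ell$. Taking expectations in (13),

$$\mathbb EG_k(\ell+1)^s\le\bar\rho_k(s)\,\mathbb EG_k(\ell)^s+C\beta_{k+1}^{-s/k}\,\mathbb EG_{k+1}(\ell)^s+C\,\mathbb EG(\ell)^{s\sigma},\tag{14}$$

where $\bar\rho_k(s)=(a_1\cdots a_k)^{s\eta/k}\,\mathbb E\,2^{-s\eta R/k}$. Here and below, terms with index $n+1$ are omitted. All expectations are finite for each $\ell$.

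*Step 3: A lower moment is uniformly bounded.* By Lemma 1(c) and (5), $\bar\rho_k(\sigma)\le1-c$. Let $V=\sum_kK^kG_k^\sigma$ for a large constant $K$. Then (14) gives

$$\mathbb EV(\ell+1)\le(1-c/2)\,\mathbb EV(\ell)+C\,\mathbb EV(\ell)^\sigma.$$

Since $\sigma<1$, we have $CV^\sigma\le cV/4+C'$ for a constant $C'$. Therefore $\limsup_\ell\mathbb EG(\ell)^\sigma\le C$.

*Step 4: The full moment.* Let $\gamma_k=\limsup_\ell\mathbb EG_k(\ell)$. Apply (14) with $s=1$ for $k=n,n-1,\dots,1$ in turn. Each $\gamma_k$ is finite, and

$$(1-\bar\rho_k)\gamma_k\le C+C\beta_{k+1}^{-1/k}\gamma_{k+1}.\tag{15}$$

The definition of $b_i$ gives $(L_k\beta_k)^k=L_1\cdots L_k\prod_{i<k}(1-\bar\rho_i)^{-i}$. It follows that

$$L_k\beta_k=(1-\bar\rho_k)\bar\Psi_k,\qquad L_{k+1}\beta_{k+1}=\bar\Psi_k\beta_{k+1}^{-1/k}.$$

Multiplying (15) by $\bar\Psi_k$ now yields

$$L_k\beta_k\gamma_k\le C\bar\Psi_k+CL_{k+1}\beta_{k+1}\gamma_{k+1}.$$

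By downward induction, (5) and (10),

$$\limsup_\ell L_k\,\mathbb E\Delta_k(\ell)^\eta\le C\Psi\qquad(1\le k\le n).\tag{16}$$

*Step 5: The state error.* The error at time $\ell T+d$ is

$$\Phi_{\ell T+d}^{-1}B^d(z_{\ell T}-\hat z)+\sum_{j=0}^{d-1}A^{d-1-j}w_{\ell T+j}.$$

An unstable block of $B^d$ has norm at most $C(1+\delta d)^{\nu-1}|\lambda|^d$. Any other block has norm at most $Cd^n\le C\alpha^{d/T}$. Since $|\lambda_1|\ge\lambda_0>1$, the sum has norm at most $Cd^{\nu-1}|\lambda_1|^d$. Using $\omega=C\delta^{1-\nu}$ and $\Delta_1\ge1$, we get

$$\|x_{\ell T+d}-\hat x_{\ell T+d}\|^\eta\le C(d+1/\delta)^{\eta(\nu-1)}\sum_kL_k\Delta_k(\ell)^\eta$$

for every initial state and every disturbance sequence. The widths depend only on the link, so (16) completes the proof. ∎

## III. Performance Limits for Arbitrary Schemes

For each $k$, the uncertainty in the $k$ fastest modes is driven by long stretches in which the link delivers about $\mu_k$ bits per packet. These rates are distinct, so stretches of successively lower rate can be identified within one realization, and their effects compound. The next lemma makes this precise.

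Call a finite sequence *$\tau$-rising* if every nonempty suffix has mean greater than $\tau$. Call it *$\tau$-falling* if every nonempty prefix has mean at most $\tau$. The empty sequence is both. Every finite sequence $(y_i)$ splits in exactly one way into a $\tau$-rising part followed by a $\tau$-falling part. The cut is at the first maximizer of $t\mapsto\sum_{i\le t}(y_i-\tau)$, with the empty sum included.

Put $\tau_0=-1$ and $\tau_k=(\mu_k+\mu_{k+1})/2$. Let $\mathcal E_k(\ell)$ be the event that $(R_0,\dots,R_\ell)$ is $\tau_k$-rising. These events decrease with $k$, and $\mathcal E_0(\ell)$ is certain.

**Lemma 2 (Amplification).** *Let $1\le k\le n$. Then $\mathbb P(\mathcal E_k(\ell))\ge c$ for all $\ell$. Moreover, let $0<\rho<1$, and let $N(\ell)\ge0$ be functions of $R_0,\dots,R_\ell$ with*

$$N(\ell+1)\ge\frac\rho{\theta_k}\,2^{-\eta R_{\ell+1}/k}\,N(\ell).\tag{17}$$

*Then*

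$$\liminf_\ell\mathbb E[N(\ell);\mathcal E_{k-1}(\ell)]\ge\frac c{1-\rho}\,\liminf_\ell\mathbb E[N(\ell);\mathcal E_k(\ell)].$$

*Proof.* Let $p_j^+$ and $p_j^-$ be the probabilities that $j$ consecutive rates are $\tau_k$-rising and $\tau_k$-falling, respectively. The unique split gives $\sum_{i\le j}p^+_{j-i}p_i^-=1$. Since $\mathbb ER\ge\tau_k+c$, Hoeffding's inequality gives $\sum_ip_i^-\le C$. The sequence $p_j^+$ is nonincreasing, and dominated convergence shows that its limit is at least $1/C$. This proves the first claim.

Call a sequence *good* if it is both $\tau_k$-falling and $\tau_{k-1}$-rising. Let $\mathbb Q$ be the i.i.d. law whose marginal has density $2^{-\eta R/k}/\theta_k$ with respect to the law of $R$. This marginal has mean $\mu_k$. Let $\pi_j$ be the $\mathbb Q$-probability that a sequence of length $j$ is good.

Split any sequence at slope $\tau_k$, and then split its second part at slope $\tau_{k-1}$. The three pieces are $\tau_k$-rising, good, and $\tau_{k-1}$-falling. Since $\tau_{k-1}+c\le\mu_k\le\tau_k-c$, Hoeffding's inequality bounds the $\mathbb Q$-probability of the first or third property at length $j$ by $e^{-cj}$. Summing over the lengths of the pieces gives

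$$\frac1{1-\rho}\le\Big(\sum_{j\ge0}e^{-cj}\Big)^2\sum_{j\ge0}\rho^j\pi_j.\tag{18}$$

For $0\le j\le\ell$, consider the event that $\mathcal E_k(\ell-j)$ holds and $(R_{\ell-j+1},\dots,R_\ell)$ is good. These events are disjoint, by uniqueness of the split at slope $\tau_k$. Each is contained in $\mathcal E_{k-1}(\ell)$, because a concatenation of $\tau_{k-1}$-rising sequences is $\tau_{k-1}$-rising. Iterating (17) and using independence,

$$\mathbb E[N(\ell);\mathcal E_{k-1}(\ell)]\ge\sum_{j=0}^\ell\rho^j\pi_j\,\mathbb E[N(\ell-j);\mathcal E_k(\ell-j)].$$

Fatou's lemma and (18) finish the proof. ∎

**Theorem 2 (Lower Bound for All Schemes).** *Let Assumptions 1 and 2 hold. If $\rho_k<1$ for all $k\le m$, every scheme has $J\ge c\Psi$. Otherwise every scheme has $J=\infty$.*

*Proof.* Consider a scheme with $J<\infty$. Fix $x_0$, and draw the $w_t$ independently and uniformly from the disturbance box. Let

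$$Z(\ell)=\mathbb E\big[\|x_{\ell T+d}-\hat x_{\ell T+d}\|^\eta\,\big|\,R_0,\dots,R_\ell\big].$$

Then $\limsup_\ell\mathbb EZ(\ell)\le J$.

Let $\mathcal K$ consist of $m$ and all $k<m$ with $|\lambda_k|>|\lambda_{k+1}|$. For $k\in\mathcal K$, let $U_k$ be the real invariant subspace belonging to $\lambda_{k+1},\dots,\lambda_n$. These subspaces are nested. Hence there is an orthonormal basis whose first $k$ vectors span $U_k^\perp$ for every $k\in\mathcal K$. Let $P_k$ have those vectors as rows. Then $P_kA=A_kP_k$ for a matrix $A_k$ with $|\det A_k|=|\lambda_1\cdots\lambda_k|$.

Let $Y_\ell$ consist of the seed and all bits received from packets $0,\dots,\ell$. For each fixed value of $(R_0,\dots,R_\ell)$, define

$$h_k(\ell)=h(P_kx_{\ell T+d}\mid Y_\ell),\qquad N_k(\ell)=e^{\eta h_k(\ell)/k},$$

where $h$ is differential entropy in nats. By causality, fixing later rates as well does not change these quantities.

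*Step 1: Three entropy inequalities.* The state $x_{(\ell+1)T+d}$ equals $A^Tx_{\ell T+d}$ plus a term independent of $(x_{\ell T+d},Y_\ell)$. The next packet lowers a conditional entropy by at most $R_{\ell+1}\ln2$. Therefore

$$N_k(\ell+1)\ge\frac{\rho_k}{\theta_k}\,2^{-\eta R_{\ell+1}/k}\,N_k(\ell).\tag{19}$$

The summand $A^{d-1}w_{\ell T}$ of $x_{\ell T+d}$ is independent of the other summands and $Y_\ell$ jointly. The density of $P_kw_{\ell T}$ is at most $C$. Therefore

$$N_k(\ell)\ge c\,|\lambda_1\cdots\lambda_k|^{\eta(d-1)/k}.\tag{20}$$

As the state is bounded at each time, all the $h_k(\ell)$ are finite.

Any random vector $X\in\mathbb R^i$ with a density satisfies $e^{\eta h(X)/i}\le C\,\mathbb E\|X\|^\eta$. This follows from nonnegativity of its relative entropy with respect to the density proportional to $\exp(-\|y\|^\eta/\mathbb E\|X\|^\eta)$. Now let $j<k$ belong to $\mathcal K\cup\{0\}$, with $h_0=0$ and $N_0=1$. The estimate is a function of $Y_\ell$ once the rates are fixed. By the chain rule, $h_k-h_j$ is therefore at most the entropy of coordinates $j+1,\dots,k$ of the estimation error. Thus

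$$N_k(\ell)\le C\,N_j(\ell)^{j/k}\,Z(\ell)^{1-j/k}.\tag{21}$$

*Step 2: One group of modes.* For $k\in\mathcal K$ put

$$M_k=\liminf_\ell\mathbb E[N_k(\ell);\mathcal E_{k-1}(\ell)],\qquad M_k'=\liminf_\ell\mathbb E[N_k(\ell);\mathcal E_k(\ell)].$$

By (20), the first claim of Lemma 2, and (21) with $j=0$,

$$c\,|\lambda_1\cdots\lambda_k|^{\eta(d-1)/k}\le M_k'\le M_k\le CJ.\tag{22}$$

Suppose some $\rho_j\ge1$, and let $k$ maximize $k\ln\rho_k$ over $1\le k\le m$. The maximum is nonnegative, so Lemma 1(d) forces $k\in\mathcal K$. By (19), Lemma 2 then applies to $N_k$ with every $\rho<1$. This gives $M_k=\infty$, contradicting (22).

Hence $J<\infty$ implies that all $\rho_k<1$. Applying Lemma 2 with $\rho=\rho_k$,

$$M_k'\le C(1-\rho_k)M_k.\tag{23}$$

*Step 3: Nested groups.* Let $j<k$ be consecutive elements of $\mathcal K$. Then $\mathcal E_{k-1}(\ell)\subseteq\mathcal E_j(\ell)$. Integrating (21) over $\mathcal E_j(\ell)$ and applying Hölder's inequality gives

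$$M_k^k\le C\,(M_j')^j\,J^{k-j}.$$

Alternate this inequality with (23), ending with (22) at the smallest element of $\mathcal K$. The result is

$$(M_k')^k\le C\,J^k\prod_{j\in\mathcal K,\ j\le k}(1-\rho_j)^j .$$

By (4), including the factors with $j\notin\mathcal K$ changes only the constant. Together with (22) and $|\lambda_1|<2^r$, this gives $J\ge c\Psi_k$ for every $k\in\mathcal K$.

Finally let $k\le m$ lie outside $\mathcal K$. If $k>1$, then $\Psi_k\le C\Psi_{k-1}$ by (2) and (4). If $k=1$, then $\Psi_1\le C|\lambda_1|^{\eta d}\le C\Psi_{\min\mathcal K}$. Hence $J\ge c\Psi$. ∎

**Remark 1.** The lower bound uses only i.i.d. uniform disturbances, while the upper bound holds for every disturbance sequence. Both theorems therefore also apply to the average cost under i.i.d. uniform disturbances. The proof of Theorem 2 is unchanged if the sensor knows $R_\ell$ before sending packet $\ell$.

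## IV. Latency-Reliability Tradeoffs and Code Selection

**Theorem 3 (Optimal Estimation Performance).** *Let Assumptions 1 and 2 hold, let the unstable part of $A$ be diagonalizable over $\mathbb C$, and let $\rho_k<1$ for all $k\le m$. With constants as specified in Section II,*

$$c\,\Psi\le J^*\le C\,\Psi,\qquad\Psi=\max_{k\le m}\ |\lambda_1\cdots\lambda_k|^{\eta d/k}\prod_{j=1}^k(1-\rho_j)^{-j/k}.$$

*Proof.* Combine Theorem 1 for $\nu=1$ with Theorem 2. ∎

For $n=\eta=1$ and $A>1$, the bound of [1, Thm. 2] has order $A^d/(1-\rho_1)$. Theorem 3 shows that this order is optimal among all schemes, and gives its counterpart in higher dimensions.

To see the tradeoff, suppose that only the $k$-th margin is small and the others stay above a fixed positive number. With constants that also depend on that number,

$$J^*\asymp|\lambda_1|^{\eta d}+\frac{|\lambda_1\cdots\lambda_k|^{\eta d/k}}{1-\rho_k}.$$

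When the first term dominates, further reliability gains at most a constant factor, and latency is charged at the rate of the fastest mode. When the second dominates, latency is charged at the geometric mean rate of the first $k$ modes.

More generally, consider any family of codes satisfying our assumptions, with bounded packet size and $\operatorname{Var}R\ge v$. For $\nu=1$, choosing a code that minimizes $\Psi$ and using the scheme of Section II comes within a constant factor of the best pair of code and scheme.

### A. Refining the widest interval is not order-optimal

Let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with $\lambda_1\ge\dots\ge\lambda_n>1$. Let $W(i)=W$ for all $i$, and let the initial set be a cube. The *widest-first* scheme uses every bit to bisect a currently widest interval. It propagates the full widths exactly, by

$$\Delta_i(\ell+1)=\lambda_i^T\Delta_i^+(\ell)+W\sum_{j=0}^{T-1}\lambda_i^j ,$$

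and estimates the state as $A^d$ times the center of the box.

**Theorem 4 (Cost of Equalizing).** *For this diagonal system, under Assumptions 1 and 2 and with all $\rho_k<1$, the widest-first scheme has*

$$J\ge c\,\lambda_1^{\eta d}\prod_{k=1}^n(1-\rho_k)^{-1}.$$

*Proof.* For $i<j$, the $j$-th width is always at most twice the $i$-th, since both bisection and propagation preserve this relation. Put $N_k=(\Delta_1^+\cdots\Delta_k^+)^{\eta/k}$. Then $N_{k+1}\le CN_k$, inequality (19) holds, and $N_n(\ell)\ge c$ for $\ell\ge1$.

Define $M_k$ and $M_k'$ from these variables as before. We have $M_k'\ge cM_{k+1}$, and Lemma 2 gives $M_n'\ge c$ and $M_k\ge cM_k'/(1-\rho_k)$. Hence

$$\liminf_\ell\mathbb E\,\Delta_1^+(\ell)^\eta=M_1\ge c\prod_{k=1}^n(1-\rho_k)^{-1}.$$

Start at the upper corner of the cube and set every disturbance coordinate to $W/2$. The state stays at the upper corner of the box. The error in its first coordinate is therefore at least $\lambda_1^d\Delta_1^+(\ell)/2$. ∎

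**Example 1.** Fix the link and the latency, and define a diagonal system by

$$\eta T\ln\lambda_k=g(k)-g(k-1)+\ln(1-\delta),\qquad k=1,\dots,n.$$

By Lemma 1(a), these eigenvalues are decreasing, and they exceed one for small $\delta$. Every $\rho_k$ equals $1-\delta$. As $\delta\to0$,

$$J^*\asymp\delta^{-(n+1)/2},\qquad J_{\text{widest-first}}\ge c\,\delta^{-n}.$$

For instance, take $n=r=2$, $\eta=T=d=1$ and erasure probability $p_e=1/4$. Then $A=(1-\delta)\operatorname{diag}(16/7,\,28/25)$. The optimal mean error has order $\delta^{-3/2}$, and the widest-first error has order at least $\delta^{-2}$. For $\delta\le0.1$, no split of the two bits satisfies the hypothesis of [1, Thm. 3]: the first mode needs both bits, and the second needs at least one.

**Remark 2.** The constants are not claimed to be uniform as $p_e\to0$ or $r\to\infty$. If $d\le T$, the latency factor in $\Psi$ is at most $2^{\eta r}$, so the content of Theorem 3 is then its dependence on the margins. The latency factor affects the order when $d/T$ is large.

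## V. Conclusion

For systems with diagonalizable unstable dynamics and a bounded disturbance on every state, we found the optimal steady state estimation error over an acknowledged i.i.d. lossy link, up to constants independent of the latency and the stability margins. The margins combine through fractional powers. The optimal order is attained by a rule that deliberately keeps the uncertainties of the modes unequal.

Two questions remain open. For unstable Jordan blocks, our bounds differ by the factor $(d+1/\delta)^{\eta(\nu-1)}$. We have also not determined the sharp leading constant.
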